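# The cost of local queries for random-walk pseudo-marginal Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A local query asks for one component of a Markov chain whose random inputs have been fixed. We ask how many likelihood evaluations any executor needs to answer it after $T$ sweeps of a pseudo-marginal chain with a Gaussian graph prior and additive random-walk proposals. Parameters and log likelihood estimates are assumed bounded. The answer depends on how a discrepancy between two chains with common inputs moves through the graph. At an isolated node, the time-averaged discrepancy tends to zero at rate $1/\log T$. It nevertheless spreads at positive speed for every edge weight $w>0$, and at weak coupling the speed has order $w/\log(1/w)$. On a large, weakly coupled $d$-dimensional grid, the optimal number of evaluations has order $T\{1+wT/\log(1/w)\}^d$ for any fixed success probability in $(0,1)$. The lower bound holds for all adaptive executors, extends to every coupling strength, and requires only an output precision independent of $T$. Certificate execution with clipped ranges is exact and comes within a factor of order $\log^d(1/w)$ of the bound. A different representation of the same transition kernel admits exact queries at bounded expected cost.

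## 1. Introduction

A pseudo-marginal chain replaces likelihood values by unbiased estimates (Andrieu & Roberts, 2009), and computing these estimates often dominates its cost. When only one parameter of a large graph model is of interest, many estimates may be unnecessary. Xu (2026) formalized this by fixing the random inputs of a reference chain and asking an executor to return its record at a given node and time. The certificate executor proposed there encloses unresolved neighbours in intervals, and resolves them only when the intervals leave a decision open. It is correct for both independent and additive random-walk proposals. However, its explicit work bounds concern independent proposals and a fixed number of updates per node, and its advantage is proved against one specified competitor. We ask what the best possible executor costs for random-walk proposals as the history lengthens.

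Earlier work on execution with fixed inputs supplies algorithms. Prefetching (Angelino et al., 2014) and Picard iteration (Grazzi & Zanella, 2026) reproduce a trajectory in parallel. Feng et al. (2021) decide Metropolis updates from sets of possible neighbouring states and bound the resulting dependency chains. For weakly coupled discrete spins, coupling toward the past recovers a local state at a cost that does not grow with the length of the run (Feng et al., 2025; Liu et al., 2026). We know of no earlier lower bound covering all executors of a random-walk chain.

A second body of work compares two chains driven by common inputs. Neal (1999) noted that chains sharing random-walk increments have probability zero of coalescing, and Papp & Sherlock (2022) analyse this coupling in high dimensions. In statistical physics the subject is called damage spreading. Simulations of spin glasses and hard spheres show a transition, with damage healing when the interaction is weak (Bernard et al., 2010; Hukushima & Krauth, 2024). Politi & Torcini (2009) review the spreading of finite perturbations in linearly stable systems. Our mechanism resembles the trap model of Bouchaud (1992) at its critical exponent. It also resembles the contact process with heavy-tailed recovery times, which can survive at every infection rate (Fontes et al., 2019). Our proofs use none of these results.

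We show that additive random-walk chains have no healing phase. Two copies at an isolated node draw together, at a logarithmic rate (Proposition 1). With any positive edge weight $w$, a discrepancy at one node crosses the graph in linear time. At weak coupling its speed has order exactly $w/\log(1/w)$ (Theorem 1).

This speed determines the cost of a query. Every executor with a fixed positive success probability must evaluate a positive fraction of the updates in a space–time region whose radius grows at that speed (Theorem 2). At weak coupling, simulating such a region suffices when a small error probability is allowed. A clipped certificate executor is exact and loses only the logarithm in the radius (Theorem 3). On grids, the optimal cost therefore has order $T^{d+1}$, however weak the coupling (Corollary 1). The obstruction comes from the additive representation of the proposals, since the same kernel has another representation with bounded query cost (Proposition 2).

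## 2. Reference chains and queries

### 2.1. Target distribution and reference chain

Let $G=(V,E)$ be a finite graph with maximum degree at most $\Delta\ge2$, and let $\mathcal N_j$ be the set of neighbours of node $j$. We use the model of Xu (2026) with a common edge weight,

$$
\pi(\theta)\propto\Big\{\prod_{j}\ell_j(\theta_j)\Big\}\exp\Big\{-\frac12\sum_j a_j\theta_j^2-\frac w2\sum_{\{j,k\}\in E}(\theta_j-\theta_k)^2\Big\}.
$$

Here $0<w\le\bar w$ and $0<a_j\le b$, for arbitrary finite constants $\bar w$ and $b$. The estimate $\hat\ell_j(\theta,u)$ is unbiased for $\ell_j(\theta)$ when the raw auxiliary input $u$ has law $m_j$. Write $\lambda_j=\log\hat\ell_j$.

**Condition 1.** The estimate is zero for $\theta\notin[0,1]$. For all $\theta,\theta'\in[0,1]$ and all $u$,

$$
|\lambda_j(\theta,u)|\le b,\qquad \int|\lambda_j(\theta,v)-\lambda_j(\theta',v)|\,m_j(\mathrm dv)\le b|\theta-\theta'|.
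$$

**Condition 2.** For every $\theta\in[0,1]$, the variance of $\lambda_j(\theta,u)$ under $m_j$ is at least $1/b$.

Condition 1 is assumed throughout. An affine change of variable replaces $[0,1]$ by any bounded interval. The likelihood may be multimodal. Continuity is required only on average, so the estimate may have jumps in $\theta$, such as those caused by resampling. Condition 2 says that the estimator is noisy, and is needed only for lower bounds on evaluation counts.

The record at node $j$ is $X_j=(\theta_j,u_j)$, which determines its likelihood estimate. Initial records are fixed, with parameters in $[0,1]$. Each sweep updates every node once, in an arbitrary fixed order, and $X_j(t)$ denotes the record after $t$ sweeps.

The update of node $j$ in sweep $t$ uses an increment $Z_{jt}\sim N(0,\sigma^2)$, an auxiliary input $u_{jt}\sim m_j$ and a threshold $U_{jt}$ uniform on $(0,1)$. All these inputs are independent. The candidate $(\theta_j+Z_{jt},u_{jt})$ is accepted when $\theta_j+Z_{jt}\in[0,1]$ and $\log U_{jt}<\Lambda$, where

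$$
\Lambda=\psi_j(\theta_j+Z_{jt},u_{jt})-\psi_j(\theta_j,u_j),\qquad
\psi_j(y,u)=\lambda_j(y,u)-\frac{a_jy^2}{2}-\frac w2\sum_{k\in\mathcal N_j}(y-\theta_k)^2 .
$$

Set $\alpha=\exp(-3b-\bar w\Delta)$. Since $|\Lambda|\le\log(1/\alpha)$, every proposal in $[0,1]$ is accepted when $U_{jt}<\alpha$.

### 2.2. Queries and computational work

Fix a node $o$ and request $X_o(T)$. An *executor* knows the model, the schedule, the initial records and all increments and thresholds. It may choose updates adaptively and use its own randomness. Evaluating update $(j,t)$ reveals $u_{jt}$, and hence the whole function $\hat\ell_j(\cdot,u_{jt})$. All other computation is free. The certificate and pointwise executors of Xu (2026) belong to this class, because they use auxiliary inputs only to evaluate candidates.

Let $N$ be the number of evaluations. For $p\in(0,1]$, let $N_p(T)$ be the infimum of $\mathrm E(N)$ over executors that return $X_o(T)$ with probability at least $p$. Thus $N_1(T)$ is the optimal cost of an exact query.

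Let $B(R)$ be the set of nodes within graph distance $R$ of $o$, and define

$$
\nu=\frac{w}{\log(2+1/w)} .
$$

The positive constants $c$, $C$ and $w_0$ depend only on $\Delta,b,\sigma$ and $\bar w$. The values of $c$ and $C$ may change between occurrences. Further dependence is stated or shown by a subscript. No constant depends on $w$, $T$ or the size of the graph.

## 3. Propagation of discrepancies

### 3.1. An isolated node

Run two chains $X$ and $X'$ with the same inputs, and set $D_j=\theta_j-\theta_j'$. An update *splits* if exactly one chain accepts. The discrepancy $D_j$ changes only at a split, when it moves by $\pm Z_{jt}$.

The following description motivates the results. At an isolated node, a discrepancy of size $\varepsilon$ survives for about $1/\varepsilon$ sweeps. Each split produces a discrepancy smaller than $\varepsilon$ with probability of order $\varepsilon$. Waiting times between splits therefore have tail $1/t$, and their mean diverges logarithmically.

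**Proposition 1.** *Suppose that node $j$ has no neighbours and $D_j(0)\ne0$. Almost surely, $D_j(t)\neq0$ for all $t$. For all sufficiently large $T$,*

$$
\frac{c}{\log T}\le\frac1T\sum_{t=0}^{T-1}\mathrm E|D_j(t)|\le\frac{C}{\log T}.
$$

The proof is in Supplementary Material, §S2.

### 3.2. Speed of propagation

A discrepancy at node $j$ makes a neighbour split at a rate of order $w|D_j|$. About $1/w$ splits at $j$ are needed to pass it on, and each takes about $\log(1/w)$ sweeps. This suggests the speed $\nu$.

**Theorem 1.** *(a) Let $\delta,\gamma\in(0,1)$. There are positive constants $c_*$ and $C_*$, depending also on $\delta$ and $\gamma$, with the following property. Suppose that $G$ is connected with at least two nodes, and that $|D_k(0)|\ge\delta$ at a node $k$ at distance $m$ from $o$. Then, for every $w\in(0,\bar w]$ and every $T\ge C_*m/\nu$,*

$$
\operatorname{pr}\{|D_o(T)|>c_*w^{24}\}\ge1-\gamma .
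$$

*(b) Let $w\le w_0$ and let $R\ge0$ be an integer. If the initial records agree on $B(R)$, then*

$$
\operatorname{pr}\{X_o(t)\ne X_o'(t)\text{ for some }t\le T\}\le2\exp(C\nu T-R).
$$

*The same bound holds if the second chain omits all updates outside $B(R)$.*

In contrast to Proposition 1, part (a) shows that the discrepancy does not tend to zero, even on a graph with two nodes.

The main difficulty is that a single node gives no finite bound on the mean passage time across an edge. We therefore follow two adjacent nodes. Each can restore the other's discrepancy, so both fall below $\varepsilon$ with probability of order $\varepsilon^2$. This gives a summable tail for the passage time, after which the one-node estimate gives mean $O(1/\nu)$. Part (b) combines a converse one-node estimate with path counting. The full proof is in Supplementary Material, §§S1–S4.

## 4. Work bounds for query execution

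### 4.1. A lower bound for every executor

The next result applies even if the executor only approximates the parameter.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold and that $G$ is connected with at least two nodes. For each $p\in(0,1]$ there are $c_p>0$ and $T_p<\infty$ such that the following holds for all $w\in(0,\bar w]$ and $T\ge T_p$. Any executor whose output lies within $c_pw^{24}$ of $\theta_o(T)$ with probability at least $p$ satisfies*

$$
\mathrm E(N)\ge c_p\,T\,|B(c_p\nu T)|.
$$

*Proof.* We use a resampling form of the sensitivity argument for decision trees (Nisan, 1991). Set $\gamma=p^2/8$ and take $n_\gamma$ and $\delta_\gamma$ from Lemma S6. Apply Theorem 1(a) with $\delta=\delta_\gamma$, and write $\rho=c_*w^{24}$. Consider an executor whose output is within $\rho/2$ of $\theta_o(T)$ with probability at least $p$.

A *block* consists of $n_\gamma$ consecutive updates, all within the first $T/2$ sweeps, at one node $k\in B\{\nu T/(2C_*)\}$. Fix a block and obtain $X'$ from $X$ by independently resampling its auxiliary inputs. By Lemma S6, $|D_k|\ge\delta_\gamma$ at the end of the block with probability at least $1-\gamma$. At least $T/2$ sweeps remain, so Theorem 1(a) gives

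$$
\operatorname{pr}\{|D_o(T)|\le\rho\}\le2\gamma .
$$

Let $H$ be the event that the executor succeeds without evaluating an update in the block. Define $H'$ in the same way for the resampled inputs, using the same internal randomness. Given that randomness and all inputs other than the block's auxiliary inputs, $H$ and $H'$ are independent and equally likely. Hence $\operatorname{pr}(H\cap H')\ge\operatorname{pr}(H)^2$.

On $H\cap H'$ the two runs return the same output, so $|D_o(T)|\le\rho$. Thus $\operatorname{pr}(H)\le(2\gamma)^{1/2}=p/2$. The executor therefore evaluates an update in the block with probability at least $p/2$. Each node of the ball has $\lfloor T/(2n_\gamma)\rfloor$ disjoint blocks, and summing over them proves the result. ∎

Without Condition 2, the same bound holds when increments are hidden and $N$ counts the increments read. The proof resamples increments instead, using the second assertion of Lemma S6. This version covers deterministic likelihoods.

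Theorem 2 also identifies when locality is lost. Once $T$ exceeds a constant multiple of $\operatorname{diam}(G)/\nu$, a single query needs a fixed fraction of all $|V|T$ evaluations. On a family of expanders, this happens after $O(\nu^{-1}\log|V|)$ sweeps.

### 4.2. Upper bounds

*Truncated execution* runs the reference updates in a ball around $o$ and holds all other records at their initial values.

*Clipped certificate execution* is Algorithm 1 of Xu (2026) with every historical range intersected with $[0,1]$. To resolve an update, it resolves the preceding record at the same node and evaluates the candidate. It resolves neighbouring records only while their ranges leave the decision undetermined, and it caches all results. The clipped ranges contain the reference parameters, so the executor remains exact.

**Theorem 3.** *Let $w\le w_0$ and $p\in(0,1)$. Truncated execution and clipped certificate execution give, respectively,*

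$$
N_p(T)\le T\,|B(C\nu T+C_p)|,\qquad N_1(T)\le2T\,|B(CwT)|.
$$

*Proof.* For the first bound, apply Theorem 1(b) with $R=\lceil C\nu T+\log\{2/(1-p)\}\rceil$.

For the second, consider an update with proposal in $[0,1]$, and fix its reference old record and candidate. As the neighbouring parameters vary over $[0,1]$, the acceptance probability ranges over an interval of length at most $w\Delta$. Call the update *open* if its threshold lies in this interval. Given all earlier inputs, an update is open with probability at most $w\Delta$. The executor calls a neighbour only from an open update.

We count these calls as in the dependency-chain argument of Feng et al. (2021). If a node at distance greater than $R$ is entered, it ends a walk from $o$ of length $m>R$. The first $m$ nodes of this walk carry open updates in strictly decreasing schedule order. There are at most $\Delta^m$ walks and at most $\binom{T+m-1}{m}$ choices of sweeps. The expected number of entered nodes outside $B(R)$ is therefore at most

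$$
\sum_{m>R}\Delta^m\binom{T+m-1}{m}(w\Delta)^m\le\sum_{m>R}\{e\Delta^2w(1+T/m)\}^m .
$$

Take $R=4e\Delta^2wT$ and $w_0\le1/(4e\Delta^2)$. The $m$th term is then at most $2^{-m}$, so the sum is at most one. Each entered node requires at most $T$ evaluations. ∎

### 4.3. Comparison with pointwise evaluation on grids

The pointwise evaluator of Xu (2026) resolves the neighbouring records before deciding an update. A chequerboard sweep updates one parity class of a grid and then the other.

**Corollary 1.** *Let $G$ be the nearest-neighbour grid $\{1,\ldots,M\}^d$, with $M\ge2$, and assume Conditions 1 and 2. Let $T\ge T_p$, and allow constants to depend on $d$ and $p$.*

*(a) For $w\le w_0$, any sweep order and $p\in(0,1)$,*

$$
c\,T\min(M,1+\nu T)^d\le N_p(T)\le C\,T\min(M,1+\nu T)^d .
$$

*For $p=1$, the lower bound is unchanged and the upper bound holds with $w$ in place of $\nu$.*

*(b) For every $w\in(0,\bar w]$, chequerboard sweeps, $p\in(0,1]$ and $T\le M$,*

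$$
c\,\nu^dT^{d+1}\le N_p(T)\le C\,T^{d+1}.
$$

*The pointwise evaluator satisfies this upper bound.*

*Proof.* For every $o$, the volume $|B(R)|$ lies between constant multiples of $\min(M,1+R)^d$. Theorems 2 and 3 give (a) and the lower bound in (b). Under chequerboard sweeps, each call to a neighbour moves back half a sweep. The pointwise evaluator therefore stays in $B(2T)$. ∎

For long random-walk histories in this setting, no executor improves on pointwise evaluation by more than a constant factor, although that factor is large when $w$ is small. This is consistent with the separation in Xu (2026), which fixes the history length and uses independent proposals.

### 4.4. Dependence on the representation of the inputs

Let $q_0$ be the minimum of the $N(0,\sigma^2)$ density on $[-1,1]$. From any $\theta_j\in[0,1]$, the proposal density is at least $q_0$ on $[0,1]$. We may therefore use a common uniform draw from $[0,1]$ with probability $q_0$, and otherwise sample the residual density by inversion. This leaves the law of the chain unchanged. The construction is the splitting used by Murdoch & Green (1998), and the proof below follows coupling toward the past (Feng et al., 2025).

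**Proposition 2.** *Under this representation, if $w\Delta^2<q_0\alpha$, an exact executor satisfies $\mathrm E(N)\le(q_0\alpha-w\Delta^2)^{-1}$ for every $T$ and $G$.*

*Proof.* An update that uses the uniform draw and has $U_{jt}<\alpha$ accepts its candidate whatever the past. At such an update, return the candidate. At any other update, resolve the preceding record at the same node, and resolve the neighbours only if the update is open.

Every evaluated update ends a backward chain of calls from the query. Given earlier inputs, a step to the same node is possible with probability $1-q_0\alpha$. A step to a given neighbour is possible with probability at most $w\Delta$. Summing over chains gives $\mathrm E(N)\le\sum_{m\ge0}(1-q_0\alpha+w\Delta^2)^m$. ∎

## 5. Discussion

With additive increments, a query must account for a region of the graph whose radius grows linearly with the history length. Weak coupling narrows this region but never makes it bounded. Proposition 2 shows that this can happen while the same chain forgets its past quickly under another coupling. The representation of the inputs should therefore be chosen with the intended queries in mind.

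Our proofs use the bounded parameter space in two ways. It makes the acceptance estimates uniform, and its boundary gives a split rate of order $|D_j|$ whatever the neighbours do. The unbounded parameters and log-normal estimates in the experiments of Xu (2026) are not covered, nor are random scans. We have not optimized the constants or the exponent 24.

For exact execution, we have determined the order in $T$ but not the order in $w$. The relevant speed lies between constant multiples of $w/\log(1/w)$ and $w$. An exact executor must exclude unlikely histories as well as typical ones, so it may need a larger region than truncated execution. Whether it does remains open.

---

# Supplementary material

## S1. Estimates for single updates

The *past* of an update consists of the inputs of all earlier updates, and $\mathcal F_t$ is generated by the first $t$ sweeps. The symbols $S\le S'$ denote stopping times for $(\mathcal F_t)$, with $S$ finite. Statements beginning at $S$ are conditional on $\mathcal F_S$. Estimates for one update are conditional on its past. We write $Z,u,U$ for its inputs and use a superscript $+$ for values just after it.

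Call an update *forced* if $U<\alpha$ and *idle* if $|Z|>1$. At a forced update, each chain accepts exactly when its proposal lies in $[0,1]$. At an idle update, both reject. An update is idle with probability at least $c$. If $I\subset[-1,1]$ is determined by the past, the update is forced with $Z\in I$ with probability at least $c|I|$, independently of $u$.

Just before an update of $j$, set

$$
Y_j=\lambda_j(\theta_j,u_j)-\lambda_j(\theta_j',u_j'),\qquad h_j=w\sum_{k\in\mathcal N_j}D_k,\qquad r_j=|D_j|+|h_j|\le C.
$$

When both proposals lie in $[0,1]$, we have $|Z|\le1$ and

$$
\Lambda-\Lambda'=Zh_j-Y_j+\lambda_j(\theta_j+Z,u)-\lambda_j(\theta_j'+Z,u)-(a_j+w|\mathcal N_j|)ZD_j. \tag{S1}
$$

The probability of a split, given $Z$ and $u$, is then

$$
g(\Lambda,\Lambda')=|\min(1,e^\Lambda)-\min(1,e^{\Lambda'})|\le|\Lambda-\Lambda'|.
$$

Exactly one proposal lies in $[0,1]$ only for $Z$ in a set of length at most $2|D_j|$. Condition 1 therefore gives

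$$
\operatorname{pr}(\text{split})\le|Y_j|+Cr_j. \tag{S2}
$$

The same bound holds given $Z$ whenever both proposals lie in $[0,1]$. Since a split moves $D_j$ by $\pm Z$,

$$
\operatorname{pr}(\text{split},\ |D_j^+|\le\varepsilon)\le C\varepsilon . \tag{S3}
$$

Let $J=[1/10,9/10]$. If $|D_j|\le1/10$, both chains accept a forced update with $\theta_j+Z\in J$. In that case, for a constant $c_0>0$,

$$
\operatorname{pr}(\text{both accept})\ge c_0,\qquad \mathrm E(|Y_j^+|;\ \text{both accept})\le b|D_j|. \tag{S4}
$$

Finally, dividing the interval between $\Lambda$ and $\Lambda'$ into its negative and positive parts gives

$$
g(\Lambda,\Lambda')+g(-\Lambda,-\Lambda')\ge\alpha|\Lambda-\Lambda'|. \tag{S5}
$$

**Lemma S1.** *Given the past of an update of $j$, the following event has probability at least $cr_j$. All neighbours of $j$ are idle between this update and the next update of $j$, and $|D_j|\ge1/10$ after the latter.*

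*Proof.* Each neighbour is updated once between the two updates, so requiring these updates to be idle costs a constant factor. Write $\delta=|D_j|$. If $\delta\ge1/10$, two idle updates at $j$ suffice. Otherwise we give two constructions.

For the first, assume by symmetry that $D_j>0$. Let the first update be forced and move $\theta_j$ to $y\in[1/10,1/2]$. Let the second be forced with $Z\in(1-y,1-y+\delta)$. The first chain rejects and the second moves into $(1-\delta,1)$, leaving $|D_j|\ge2/5$. This has probability at least $c\delta$.

For the second construction, let the first update be forced and move the first chain to $(y_1,v_1)$. Let its next candidate be $(y_2,v_2)$, where $y_1,y_2\in J$ and $|y_1-y_2|\ge1/4$. These variables have density at least $c$ relative to the product of Lebesgue measures and two copies of $m_j$. A split at the second update leaves $|D_j|\ge1/4-\delta>1/10$.

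By (S1) and Condition 1, the average of $|\Lambda-\Lambda'|$ over $v_1,v_2$ is at least $|h_j|/4-K\delta$, for a constant $K$. Exchanging $(y_1,v_1)$ and $(y_2,v_2)$ preserves the product measure and changes the signs of both $\Lambda$ and $\Lambda'$. By (S5), the construction succeeds with probability at least $c(|h_j|/4-K\delta)$.

Use the first construction if $|h_j|\le8K\delta$, and the second otherwise. ∎

Call an edge $\{j,k\}$ *live* at time $t$ if both $|D_j(t)|$ and $|D_k(t)|$ are at least $1/80$.

**Lemma S2.** *For every edge $\{j,k\}$,*

$$
\operatorname{pr}(\{j,k\}\text{ is live at }t+5\mid\mathcal F_t)\ge cw|D_j(t)|.
$$

*Proof.* By Lemma S1, $|D_j(t+2)|\ge1/10$ with probability at least $c|D_j(t)|$. Assume by symmetry that $D_j(t+2)>0$.

In sweep $t+3$, let the neighbours of $k$ other than $j$ be idle. Let the update at $j$ be forced with $Z\in(1-\theta_j,1-\theta_j')$. Only the second chain accepts, and $D_j^+=D_j-Z$ ranges over an interval of length at least $1/10$. Removing two intervals of length $1/40$ shows that, with probability at least $c$,

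$$
|D_j(t+3)|\ge1/80,\qquad\Big|\sum_{l\in\mathcal N_k}D_l(t+3)\Big|\ge1/80 .
$$

Let all neighbours of $k$ be idle in the next two sweeps. Then $r_k\ge w/80$ at the first of the two updates of $k$, and $D_j$ stays unchanged. Lemma S1, applied at $k$, shows that these updates are idle and $|D_k(t+5)|\ge1/10$ with probability at least $cw$. ∎

## S2. Elapsed time and accumulated discrepancy

Define

$$
A_j(S,S')=\sum_{S\le t<S'}|D_j(t)|.
$$

Since $\{S\le t<S'\}\in\mathcal F_t$, summing Lemma S2 gives, for every edge $\{j,k\}$,

$$
cw\,\mathrm E A_j(S,S')\le5+\mathrm E\,\#\{t\in(S,S'):\{j,k\}\text{ is live at }t\}. \tag{S6}
$$

Say that $j$ *falls below* $\varepsilon$ in sweep $t$ if $|D_j(t)|\le\varepsilon<|D_j(t-1)|$.

**Lemma S3.** *The expected number of falls of $j$ below $\varepsilon$ in sweeps $t\in(S,S']$ is at most $C\varepsilon\{1+\mathrm EA_j(S,S')\}$.*

*Proof.* By monotone convergence, we may assume that $S'-S$ is bounded. Set $\phi=1$ if $\theta_j$ or $\theta_j'$ is within $2|D_j|$ of $\{0,1\}$. Otherwise set $\phi=\min(1,2|Y_j|/c_0)$. We claim that every update of $j$ satisfies

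$$
\operatorname{pr}(\text{fall})\le C\varepsilon(\phi+r_j),\qquad \mathrm E(\phi^+)\le(1-c_0/2)\phi+Cr_j. \tag{S7}
$$

If $\phi=1$, the first inequality follows from (S3). Suppose that $\phi<1$. A fall requires $|D_j|>\varepsilon$ and a split with $Z$ within $\varepsilon$ of $\pm D_j$. Then $|Z|<2|D_j|$, so both proposals lie in $[0,1]$. The conditional form of (S2) gives the first inequality.

The second inequality is trivial if $|D_j|>1/10$. Otherwise,

$$
\mathrm E(\phi^+)\le\phi\operatorname{pr}(\text{both reject})+\operatorname{pr}(\text{split})+\mathrm E(\phi^+;\ \text{both accept}).
$$

A joint acceptance lands within $2|D_j|$ of the boundary only for $Z$ in a set of length at most $8|D_j|$. Together with (S4), this bounds the last term by $C|D_j|$. If $\phi=1$, the first two terms sum to at most $1-c_0$. If $\phi<1$, (S2) and (S4) bound their sum by $(1-c_0)\phi+c_0\phi/2+Cr_j$. This proves (S7).

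Let $\phi(t)$ and $r(t)$ be the values of $\phi$ and $r_j$ just before the update of $j$ in sweep $t+1$. All sums below run over $S\le t<S'$. The second inequality in (S7) telescopes to

$$
\mathrm E\sum\phi(t)\le C\Big\{1+\mathrm E\sum r(t)\Big\}.
$$

Lemma S1 gives

$$
\mathrm E\sum r(t)\le C\,\mathrm E\sum|D_j(t+2)|\le C\{2+\mathrm EA_j(S,S')\}.
$$

Summing the first inequality in (S7) completes the proof. ∎

**Lemma S4.** *Let $n\ge2$ be an integer.*

*(a) If $|D_j(S)|\ge\delta$ and $S'\le S+n$, then*

$$
\mathrm E(S'-S)\le C\{1+\mathrm EA_j(S,S')\}\log n+C/\delta .
$$

*(b) There is a constant $c_1>0$ such that*

$$
\mathrm EA_j(S,S+n)\le Cn/\log n
$$

*whenever $n\le c_1/w$, and for all $n$ if $j$ has no neighbours. This holds for any neighbouring parameters in $[0,1]$ that are determined by the past.*

*Proof.* (a) We may assume that $\delta>1/n$, since otherwise $S'-S\le1/\delta$. Write $a=1+\mathrm EA_j(S,S')$ and classify the times $t\in[S,S')$ by $|D_j(t)|$.

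Times with $|D_j(t)|\le1/n$ occur only after a fall below $1/n$. By Lemma S3, their expected number is at most $n\cdot Ca/n$. There are at most $16A_j(S,S')$ times with $|D_j(t)|>1/16$.

The remaining times lie in at most $\log_2n$ dyadic levels $\varepsilon<|D_j(t)|\le2\varepsilon$, with $2\varepsilon\le1/16$. By Lemma S1, a time in such a level is followed by $|D_j(t+2)|\ge1/10$ with conditional probability at least $c\varepsilon$. This can happen for at most two times in each maximal run on which $|D_j|\le2\varepsilon$. Each run starts at $S$ or with a fall below $2\varepsilon$. By Lemma S3, the expected number of times in the level is at most

$$
C\varepsilon^{-1}\big[\mathbf 1\{2\varepsilon\ge\delta\}+\varepsilon a\big].
$$

Summing over levels proves (a).

(b) Take $S=0$. Fix $1\le m\le n$ and let $\varepsilon=c_2/m$, for a small constant $c_2\le1/20$. We first show that

$$
\operatorname{pr}(j\text{ splits in sweep }t+2\text{ and not in the next }m\text{ sweeps}\mid\mathcal F_t)\ge c|D_j(t)|/m. \tag{S8}
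$$

Assume by symmetry that $\delta=D_j(t)>0$, and set $\eta=\max(\delta/2,\varepsilon)$. With probability at least $c\eta$, the update in sweep $t+1$ does not split and leaves $\theta_j>1-\eta$. Indeed, an idle update suffices if $\theta_j>1-\eta$ already. Otherwise use a forced update with $\theta_j+Z\in(1-\eta,1)$. Both chains accept it because $Z>0$.

Let the next update be forced with $\theta_j'+Z\in I$, where $I=(\theta_j-\varepsilon,\theta_j)$ if $\delta\ge2\varepsilon$, and $I=(1-\delta,1)$ otherwise. In both cases $I\subset(1-\delta,1)$, so only the second chain accepts. The split leaves $|D_j|\le2\varepsilon$. Since $|I|\ge\min(\delta/2,\varepsilon)$, these two steps have probability at least $c\delta\varepsilon$.

Let the third update be forced with $\theta_j+Z\in J$. This has probability at least $c$, and both chains accept. Conditional on these three steps, let $y_s$ be the expectation of $|Y_j|$ after $s$ further updates, restricted to the event that none of them splits. Then $y_0\le2b\varepsilon$, and (S4) gives

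$$
y_{s+1}\le(1-c_0)y_s+2b\varepsilon .
$$

Hence $y_s\le C\varepsilon$. Until the next split, $r_j\le2\varepsilon+w|\mathcal N_j|$. By (S2), a split occurs in the next $m$ updates with probability at most $Cm(\varepsilon+w|\mathcal N_j|)$. This is at most $1/2$ if $c_1$ and $c_2$ are small, proving (S8).

The event in (S8) says that the last split up to sweep $t+2+m$ occurred in sweep $t+2$. These events are disjoint for distinct pairs $(t,m)$ with the same sum $t+m$. Summing over $0\le t<n$ and $1\le m\le n$ gives

$$
c\,\mathrm EA_j(0,n)\sum_{m=1}^n\frac1m\le2n ,
$$

which proves (b). ∎

*Proof of Proposition 1.* By (S3), almost surely no split lands at zero. The two bounds follow from Lemma S4 with $S=0$ and $S'=n=T$. ∎

## S3. Passage from one edge to the next

**Lemma S5.** *Suppose that $\{i,j\}$ is live at time $S$, and let $k\in\mathcal N_j$, where $k=i$ is allowed. Let $\tau$ be the least $n\ge1$ such that $\{j,k\}$ is live at $S+n$. Then*

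$$
\operatorname{pr}(\tau>n)\le Cw^{-12}n^{-3/2}\quad(n\ge1),\qquad \mathrm E(\tau)\le C/\nu .
$$

*Proof.* Take $S=0$. Applying (S6) to $\{j,k\}$ and then to $\{i,j\}$ gives

$$
\mathrm EA_j(0,\tau)\le C/w,\qquad \mathrm EA_i(0,\tau)\le(C/w)\{5+80\,\mathrm EA_j(0,\tau)\}\le C/w^2. \tag{S9}
$$

For $\varepsilon<1/80$, let $\Omega$ be the event that $\max\{|D_i(t)|,|D_j(t)|\}\le\varepsilon$ for some $t\le\tau$. On $\Omega$, consider the last fall of each node below $\varepsilon$ up to the first such $t$. Suppose that the earlier of these two falls occurs in sweep $s$. The edge $\{i,j\}$ is not live at any time from $s$ to $t$. Hence the other node falls either later in sweep $s$, or in a sweep in $(s,s']$, where $s'$ is the first live time of $\{i,j\}$ after $s$.

Now condition on the inputs up to any fall of $i$ or $j$ below $\varepsilon$, in a sweep $s\le\tau$. By (S3), the other node falls later in the same sweep with probability at most $C\varepsilon$. By (S6), its expected accumulated discrepancy between $s$ and $s'$ is at most $C/w$. Lemma S3 then bounds its probability of falling in $(s,s']$ by $C\varepsilon/w$.

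By Lemma S3 and (S9), the expected number of falls of $i$ or $j$ in $(0,\tau]$ is at most $C\varepsilon/w^2$. A union bound over these falls gives

$$
\operatorname{pr}(\Omega)\le C\varepsilon^2w^{-3}.
$$

At any time when one of the two discrepancies exceeds $\varepsilon$, apply Lemma S2 once or twice. The edge $\{j,k\}$ is then live five or ten sweeps later with conditional probability at least $cw^2\varepsilon$. Conditioning successively at times $0,10,20,\ldots$ gives

$$
\operatorname{pr}(\tau>n)\le C\varepsilon^2w^{-3}+(1-cw^2\varepsilon)^{\lfloor n/10\rfloor}.
$$

Take $\varepsilon=n^{-3/4}$, for $n$ large enough that $\varepsilon<1/80$. The last term is at most $\exp(-cw^2n^{1/4})\le Cw^{-12}n^{-3/2}$. Increasing $C$ covers the remaining values of $n$ and proves the tail bound.

Finally, take $n=\lceil2+w^{-24}\rceil$. Lemma S4(a), (S9) and the tail bound give

$$
\mathrm E(\tau)=\mathrm E\{\min(\tau,n)\}+\sum_{s\ge n}\operatorname{pr}(\tau>s)\le\frac{C\log n}{w}+Cw^{-12}n^{-1/2}\le\frac C\nu . \qquad∎
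$$

## S4. Proof of Theorem 1

*Part (a).* Choose a shortest path from $k$ to $o$. If $m=0$, use instead any one edge at $o$. The path has $m'=\max(m,1)$ edges, and we call its last edge $f$.

Let $\tau_1$ be the first positive time at which the first edge is live. By (S6), $\mathrm EA_k(0,\tau_1)\le C/w$. Lemma S4(a), with $S'=\min(\tau_1,n)$, gives

$$
\operatorname{pr}(\tau_1>n)\le\frac{C\log n}{wn}+\frac{C}{\delta n}.
$$

For $n=\lceil K/\nu\rceil$, the right side tends to zero as $K\to\infty$, uniformly in $w\le\bar w$. Choose $K$ to make it at most $\gamma/4$.

By Lemma S5, the expected time needed to make the remaining edges live in succession is at most $C(m'-1)/\nu$. Markov's inequality therefore gives a constant $C_*$ such that $f$ is live at some time up to $C_*m'/\nu$ with probability at least $1-\gamma/2$.

Suppose that $T\ge C_*m'/\nu$. Apply Lemma S5 to returns to the same edge. The probability that $f$ has a last live time in $[0,T]$, and that this time is at most $T-n$, is bounded by

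$$
\sum_{s\ge n}Cw^{-12}s^{-3/2}\le Cw^{-12}n^{-1/2}.
$$

This is at most $\gamma/4$ for $n=\lceil C_\gamma w^{-24}\rceil$. Thus, with probability at least $1-3\gamma/4$, we have $|D_o(t)|\ge1/80$ for some $t\in(T-n,T]$.

Let $\rho=c_*w^{24}$, with $c_*$ small enough that $\rho<\min(\delta,1/80)$. On the preceding event, $|D_o(T)|\le\rho$ requires a split landing in $[-\rho,\rho]$ during the last $n$ sweeps. By (S3), this has probability at most $Cn\rho$, which is at most $\gamma/4$ for small $c_*$.

The only remaining case is $m=0$ and $T<C_*/\nu$. Here (S3) gives $\operatorname{pr}\{|D_o(T)|\le\rho\}\le CT\rho$. Since $1/\nu\le Cw^{-24}$, this is at most $\gamma$ for small $c_*$.

*Part (b).* Let $\zeta_j$ be the sweep of the first split at $j\in B(R)$. Before that split, the two records at $j$ agree. By (S1), an update of $j$ then splits with probability at most $w\sum_{l\in\mathcal N_j}|D_l|$.

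At the first split, use extra randomness to choose a *parent* $l\in\mathcal N_j$ with probability proportional to $|D_l|$. Given its past, an update is the first split at $j$ and has parent $l$ with probability at most $w|D_l|$. A parent either lies outside $B(R)$ or has split earlier. If $\zeta_o\le T$, tracing parents therefore gives a self-avoiding path $k_0,\ldots,k_m=o$ in $B(R)$, with $m\ge R$, on which each node is the parent of the next.

Let $\beta>0$ and $n=\lfloor c_1/w\rfloor$, and take $w_0$ small enough that $n\ge2$. For adjacent $l,j\in B(R)$, condition on everything up to the first split at $l$. Subsequent updates of $j$ see the values $D_l(\zeta_l),D_l(\zeta_l+1),\ldots$ in turn. Apply Lemma S4(b) to consecutive periods of $n$ sweeps to obtain

$$
\begin{aligned}
\mathrm E\big\{e^{-\beta(\zeta_j-\zeta_l)};\ l\text{ is the parent of }j\big\}
&\le w\sum_{s\ge0}e^{-\beta s}\,\mathrm E|D_l(\zeta_l+s)|\\
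&\le\frac{Cwn}{(1-e^{-\beta n})\log n}
\le C\Big\{\frac1{\log(2+1/w)}+\frac\nu\beta\Big\}.
\end{aligned}
$$

Choose $\beta=K\nu$, with $K$ large and $w_0$ small, so that the last expression is at most $1/(e\Delta)$. Successive conditioning along a fixed path bounds its contribution to $\mathrm E(e^{-\beta\zeta_o})$ by $(e\Delta)^{-m}$. At most $\Delta^m$ paths of length $m$ end at $o$. Hence

$$
\operatorname{pr}(\zeta_o\le T)\le e^{\beta T}\sum_{m\ge R}e^{-m}\le2\exp(K\nu T-R).
$$

The argument uses only that parameters outside $B(R)$ lie in $[0,1]$ and are determined by the past. It therefore also applies when the second chain omits those updates. ∎

## S5. Resampling a block of inputs

**Lemma S6.** *For each $\gamma\in(0,1)$ there are an integer $n_\gamma$ and $\delta_\gamma\in(0,1)$ with the following property. Let two chains share their initial records and inputs, except that they use independent auxiliary inputs at node $k$ in sweeps $s+1,\ldots,s+n_\gamma$. Under Conditions 1 and 2,*

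$$
\operatorname{pr}\{|D_k(s+n_\gamma)|\ge\delta_\gamma\}\ge1-\gamma .
$$

*If the increments of these updates are independent instead, the same conclusion holds under Condition 1 alone.*

*Proof.* Until the first split at $k$, all parameters agree in the two chains. Consider two consecutive updates of $k$ in the block, given that no split has yet occurred. Let the first be forced and move both parameters to $y_1\in[0,1]$. Let the neighbours be idle in between, and let the second update propose $y_2\in[0,1]$. At the second update,

$$
\Lambda-\Lambda'=\{\lambda_k(y_2,v_2)-\lambda_k(y_2,v_2')\}-\{\lambda_k(y_1,v_1)-\lambda_k(y_1,v_1')\},
$$

where the four auxiliary inputs are independent with law $m_k$.

This difference is bounded by $4b$ in absolute value, and its second moment is at least $4/b$. Its mean absolute value is therefore at least $b^{-2}$. Exchanging $(y_1,v_1,v_1')$ and $(y_2,v_2,v_2')$ changes the signs of both log ratios. By (S5), the pair of updates produces a split with probability at least $c$.

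A block of $n$ updates thus has no split with probability at most $(1-c)^{\lfloor n/2\rfloor}$. The increments are still shared, so (S3) remains valid. Some split in the block lands in $[-\delta,\delta]$ with probability at most $Cn\delta$. Outside these two events, $|D_k(s+n)|>\delta$. Choose $n$ large and then $\delta$ small.

With independent increments $Z$ and $Z'$, at least one chain accepts each update with probability at least $c$. The discrepancy then moves by $Z$, $-Z'$ or $Z-Z'$, each of which has a bounded density. The same two bounds apply with these moves in place of splits. ∎
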